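\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\e}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\1}{\mathbf 1}

\title{\bf Critical Discount Rates for a Mean-field Limit Order Book -- The Exponents $1/2$ and $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how small the discount rate can be if the value function of the pure-jump mean-field order book of Ma and Noh is to remain Lipschitz. Sell orders have size at most one. Their intensity is at most $\La$, is $L_q$-Lipschitz in the depth of the book, and is $\e$-Lipschitz in its law for the distance $W_1$. Over all such models with $L_q\ge\La$, the interaction contributes the exact threshold $\frac12(\e+\sqrt{\e^2+4\e\La})$, which does not involve $L_q$. If the intensity is at least $\la_0\in(0,\La/5]$, then for each fixed $L_q>0$ and small $\e$ this threshold drops to $(\e\La)^{2/3}\la_0^{-1/3}$, up to universal constants. The second result holds for the representative seller's value function with general controls, and for its decoupled version when order sizes are not controlled. The matching example has smooth coefficients, unit sell orders and no control. Its value function has infinite slope at a stationary law.
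\end{abstract}

\noindent{\bf Keywords.} Limit order book, reflected mean-field SDE, state-dependent intensity, discounted control, Wasserstein stability, renewal inequality.

\medskip
\noindent{\it 2020 Mathematics Subject Classification:} 60J76, 60K25, 49N80, 93E20.

\section{Introduction}

An order book in which new limit orders respond to the liquidity already posted is a feedback system. Ma and Noh \cite{MN} model its sell side by a reflected jump equation whose arrival intensity $\la(Q_t,\Pp_{Q_t})$ depends on the current depth $Q_t$ and on its law. Following \cite{MWZ}, they read the equilibrium shape of the book from the value function of a discounted control problem for a representative seller. Their analysis rests on the Lipschitz continuity of this function. Proposition 5.1 of \cite{MN} asserts it when the discount rate satisfies $\rho>L+L^2/2$, where $L$ is a common Lipschitz constant of the coefficients.

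Our aim is to find out how small $\rho$ can be in their pure-jump model. We choose units in which sell orders have size at most one. Let $\la$ take values in $[\la_0,\La]$, with Lipschitz constants $L_q$ in the depth and $\e$ in the law. Let $L_b$ be the Lipschitz constant of the drift of the mid-price, and $L_h$ that of the order size as a function of the depth. The usual Gronwall argument shows that $\rho>\max\{L_b,\,L_q+\La L_h+\e\}$ is sufficient.

We first show that $L_q$ can be removed from this condition, at the price of a square root of $\e$. The value function is Lipschitz whenever
\[
\rho>\max\Big\{L_b,\ \La L_h,\ \tfrac12\big(\e+\sqrt{\e^2+4\e\La}\big)\Big\}.
\]
When $\la_0=0$ and $L_q\ge\La$, no smaller number works (Theorem \ref{thm:exact}).

The square root comes from books that are almost inactive, so one might expect a positive lower bound on the intensity to restore a threshold of order $\e$. Our main result is that it does not. For $0<\la_0\le\La/5$, any fixed $L_q>0$ and small $\e$, the contribution of the interaction lies between $\rho_1/500$ and $3\rho_1$, where
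\[
\rho_1=(\e\La)^{2/3}\la_0^{-1/3}
\]
(Theorems \ref{thm:upper} and \ref{thm:lower}). The upper bound is proved for the representative seller's own problem with arbitrary controls, which includes the function that gives the shape of the book. For the decoupled value function of \cite{MN} we prove it when order sizes do not depend on the control. The lower bound applies to both.

The exponent has a short heuristic explanation. Over a period $t$, a change $\delta$ in the intensity alters the law of the order flow by about $\delta\sqrt{t/\la_0}$ in total variation. Two books with different histories can move about $\La t$ apart, and the interaction turns this displacement back into intensity with a factor $\e$. The gain of the loop is thus $\e\La t^{3/2}/\sqrt{\la_0}$, which equals one at $t=1/\rho_1$. Our example loses only a constant at each of these steps. It combines a balanced region next to the reflecting boundary, a region of fast growth beyond it, and rare large buy orders that bring the book back.

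We now describe the earlier work. In deterministic control it is classical that the discount rate must be compared with the Lipschitz constant of the dynamics \cite[Chapter III]{BC}, and our examples for $L_b$ and $\La L_h$ are of this familiar kind. The $L^1$ Gronwall method for nonlinear equations with state-dependent intensities is due to Graham \cite{Gr}; see also \cite{ADF,Er}. Related control problems are treated in \cite{Ru} (diffusions, infinite horizon) and \cite{LW} (reflection and jumps). Weak interaction is known to preserve contraction when the underlying diffusion is dissipative \cite{EGZ}, whereas we assume no dissipativity.

Our upper bound borrows the idea of solving the mean-field fixed point by a change of measure (see, e.g., \cite{La}) and the likelihood ratio formula for derivatives \cite{RW}. It is close in spirit to the weighted Pinsker inequalities of \cite{BV}. What we add is a splitting of the likelihood ratio according to the age of the perturbation. Testing a stationary law through the Laplace transform of a response kernel, as our lower bound does, is the method of \cite{Co,CTV}. To our knowledge, neither the exact threshold nor the two-sided $\e^{2/3}$ estimate has appeared before.

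The model and a basic stability estimate are given in \S2, and a criterion for the value function to have infinite slope in \S3. The exact threshold is derived in \S4, and the exponent $2/3$ in \S5. In \S6 we collect the regimes and compare them with the condition of \cite{MN}.

\section{Preliminaries}

We work on a product space $(\Omega^0\times\Omega^1,\Pp)$. The first factor, with generic point $\omega^0$, carries three independent objects: a Brownian motion $W$, a compound Poisson process $\beta$ with positive jumps (the buy orders), and an atomless $\sigma$-field $\cG$ for the initial data. The second factor is the canonical space of a Poisson measure $\cN$ on $\R_+\times A\times\R_+$ with mean measure $dt\,\nu(dz)\,dy$, where $\nu$ is a probability on a standard Borel space $A$. Let $\mathbb F=(\mathcal F_t)$ be the augmented filtration generated by $\cG$, $W$, $\beta$ and $\cN$. A \emph{control} is an $\mathbb F$-predictable process $l\ge0$.

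We write $\cP_1$ for the probability measures on $\R_+$ with finite mean, $\bar\mu$ for the mean of $\mu$, and $W_1$ for the Wasserstein distance. A \emph{flow} is a continuous map $m:\R_+\to\cP_1$. For $\gamma>0$ we put
\[
\|\varphi\|_\gamma=\sup_{t\ge0}e^{-\gamma t}|\varphi(t)|,\qquad D_\gamma(m,m')=\|W_1(m_\cdot,m'_\cdot)\|_\gamma .
\]
The flows at finite distance $D_\gamma$ from a given flow form a complete metric space. Constants $C$ may depend on the model, on $\gamma$ and on $\rho$, but never on the control or the initial data.

\subsection{The liquidity dynamics}

The mid-price solves $dX_t=b(X_t)dt+\sigma(X_t)dW_t$, $X_0=x$. Given a control $l$, a flow $m$ and an integrable $\cG$-measurable $\zeta\ge0$, we denote by $Q[x,\zeta,l,m]$ the solution of
\begin{equation}\label{Q}
Q_t=\zeta+\int_0^t\!\int_{A\times\R_+}h(X_s,Q_{s-},l_s,z)\,\1_{[0,\la(Q_{s-},m_s)]}(y)\,\cN(ds\,dz\,dy)-\beta_t+K_t .
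\end{equation}
Here $K$ is the reflection at zero, so that a buy order sends $Q_{t-}$ to $(Q_{t-}-\Delta\beta_t)^+$. This is the pure-jump equation of \cite[\S4.2]{MN}, with uncompensated buy orders and without the optional additional drift. A point of $\cN$ for which the indicator equals one is said to be \emph{accepted}.

\begin{assum}\label{A}
For given constants $\La>0$, $\la_0\in[0,\La]$ and $\e,L_q,L_h,L_b\ge0$:

{\rm(i)} $b$ and $\sigma$ are Lipschitz, and $b$ has Lipschitz constant at most $L_b$;

{\rm(ii)} $\la:\R_+\times\cP_1\to[\la_0,\La]$ satisfies $|\la(q,\mu)-\la(q',\mu')|\le L_q|q-q'|+\e W_1(\mu,\mu')$;

{\rm(iii)} $h$ is measurable with values in $[0,1]$ and Lipschitz in $(x,q)$, uniformly in $(l,z)$, with constant at most $L_h$ in $q$;

{\rm(iv)} the pricing function $c(x,q,l)$ is bounded, measurable, and Lipschitz in $(x,q)$, uniformly in $l$.
\end{assum}

\begin{rem}\label{rem:units}
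(i) If sizes are bounded by $H$ and $\nu(A)=M<\infty$, a change of units gives the above normalization. It multiplies the bounds on $\la$ by $M$ and its two Lipschitz constants by $MH$.

(ii) We call a model \emph{smooth} if no coefficient depends on the control and the following hold. The intensity is bounded away from zero and has the form $\la^0(q)+g(\bar\mu-\text{const})$, and $b,\sigma,h,c,\la^0,g$ are bounded $C^\infty$ functions of real variables with bounded derivatives. Such models meet the differentiability requirements of \cite{MN}.
\end{rem}

Since $\la\le\La$, equation \eqref{Q} is solved one order at a time. The next estimate uses the Lipschitz constants only until the first order on which two books disagree.

\begin{lem}\label{lem:stab}
Let Assumption \ref{A} hold and let $\gamma>\max\{L_b,\La L_h\}$. Put $Q=Q[x,\zeta,l,m]$, $Q'=Q[x',\zeta',l,m']$ and $\delta=|x-x'|+\E|\zeta-\zeta'|$, and let $X,X'$ be the corresponding mid-prices. Then $\|\E|X-X'|\|_\gamma\le\delta$, and
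\begin{equation}\label{stab}
\big\|\E|Q-Q'|\big\|_\gamma\le C\delta+\e\Big(\frac1\gamma+\frac{\La}{\gamma^2}\Big)D_\gamma(m,m').
\end{equation}
\end{lem}

\begin{proof}
The difference $X-X'$ solves a linear equation whose coefficients are difference quotients of $b$ and $\sigma$. It is therefore the product of $x-x'$, a positive martingale of mean one, and a positive factor at most $e^{L_bt}$. This gives the first claim.

Let $n_t$ count the points of $\cN$ up to time $t$ with $y\le\La$. Define a nondecreasing process $\Gamma$ by
\[
\Gamma_0=|\zeta-\zeta'|,\qquad d\Gamma_t=\big(L_h\Gamma_{t-}+C_0|X_t-X'_t|\big)\,dn_t,
\]
where $C_0$ is the Lipschitz constant of $h$ in $x$. Taking expectations gives $\|\E\Gamma\|_\gamma\le C\delta$.

Let $\tau$ be the first time at which a point is accepted by exactly one of the two books. Buy orders do not increase $|Q-Q'|$, so $|Q_t-Q'_t|\le\Gamma_t$ for $t<\tau$. From time $\tau$ on, each jump of $n$ changes $Q-Q'$ by at most one. Hence
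\[
|Q_t-Q'_t|\le\Gamma_t+(1+n_t-n_\tau)\1_{\{\tau\le t\}} .
\]
The intensity of $\tau$ at time $s$ is $\1_{\{s\le\tau\}}|\la(Q_{s-},m_s)-\la(Q'_{s-},m'_s)|$, which is at most $L_q\Gamma_{s-}+\e W_1(m_s,m'_s)$. By the strong Markov property of $n$,
\[
\E|Q_t-Q'_t|\le\E\Gamma_t+\int_0^t\big(1+\La(t-s)\big)\big(L_q\E\Gamma_s+\e W_1(m_s,m'_s)\big)\,ds .
\]
Multiplying by $e^{-\gamma t}$ yields \eqref{stab}.
\end{proof}

\subsection{The value functions}

Fix $x$, $l$ and an initial depth $\xi$. For large $\gamma$, Lemma \ref{lem:stab} shows that $m\mapsto(\Pp_{Q_t[x,\xi,l,m]})_{t\ge0}$ is a contraction. Its fixed point $\mu^{x,\xi,l}$ is the law of the mean-field book. The profit rate
\[
R(x,q,\mu,l)=\la(q,\mu)\,c(x,q,l)\int_Ah(x,q,l,z)\,\nu(dz)
\]
is bounded and Lipschitz in $(x,q,\mu)$, uniformly in $l$. For $\rho>0$ set
\[
J(x,\zeta;\xi,l)=\E\int_0^\infty e^{-\rho t}R\big(X_t,\,Q_t[x,\zeta,l,\mu^{x,\xi,l}],\,\mu_t^{x,\xi,l},\,l_t\big)\,dt,
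\]
and define
\begin{equation}\label{values}
V(x,\mu)=\sup_{\xi,l}J(x,\xi;\xi,l),\qquad v(x,q,\mu)=\sup_{\xi,l}J(x,q;\xi,l).
\end{equation}
The suprema run over all controls $l$ and all $\cG$-measurable $\xi$ with law $\mu$.

The function $V$ is the value of the representative seller's problem of \cite[\S4.1]{MN}, with discounting. The function $v$ is the decoupled version of \cite[\S4.2]{MN}. Their common restriction to Dirac laws,
\[
U(x,q)=V(x,\delta_q)=v(x,q,\delta_q),
\]
is used in \cite[\S7]{MN} to describe the shape of the book.

Lipschitz continuity in $\mu$ refers to $W_1$. As $\cG$ is atomless, for any $\xi$ with law $\mu$ there is a $\cG$-measurable $\xi'$ with law $\mu'$ such that $\E|\xi-\xi'|$ is as close to $W_1(\mu,\mu')$ as we wish. It therefore suffices to prove estimates in terms of $\E|\xi-\xi'|$.

\begin{rem}\label{rem:gronwall}
Estimating every order in the same way gives
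\[
\tfrac{d}{dt}\E|Q_t-Q'_t|\le(L_q+\La L_h)\E|Q_t-Q'_t|+\e W_1(m_t,m'_t)+C\,\E|X_t-X'_t| .
\]
This is the method of \cite{Gr,MN}. It shows that $v$ and $V$ are Lipschitz when $\rho>\max\{L_b,\,L_q+\La L_h+\e\}$.
\end{rem}

\section{A criterion for infinite slope}

In this section there is no control, $b=\sigma=0$ and $h\equiv c\equiv1$. Buy orders of size one arrive at rate $\kappa\ge0$. Buy orders of integer size $n$, which we call \emph{sweeps}, arrive at rate $r>0$.

We fix $\eta>0$ and a smooth nondecreasing function $\la^0$, constant outside a bounded interval, with values in $[\la_0+\eta,\La-\eta]$. The \emph{frozen book} is the solution of \eqref{Q} with intensity $\la^0(q)$, and $Y$ is the frozen book with the sweeps removed. Frozen books driven by the same noise stay ordered, since the higher one accepts every point that the lower one accepts.

\begin{lem}\label{lem:pi}
For $n>\La/r$ the frozen book has a stationary law $\pi$ on the nonnegative integers, with moments of all orders. It satisfies $\pi((n,\infty))\to0$ as $n\to\infty$, and
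\begin{equation}\label{pilow}
\pi([j,\infty))\ge\int_0^\infty re^{-rt}\,\Pp(Y_t\ge j\mid Y_0=0)\,dt,\qquad j\ge0 .
\end{equation}
\end{lem}

\begin{proof}
Let $n_0$ be the least integer above $\La/r$. Started from zero, the frozen book increases stochastically in time. It is dominated by the reflection of a walk with steps $+1$ at rate $\La$ and $-n_0$ at rate $r$. At any fixed time this reflected walk is stochastically below the all-time supremum of the walk. The supremum has an exponential tail, because the walk has bounded steps and negative mean, and its law does not depend on $n$. The law of the frozen book thus converges to a stationary law with the first two properties.

To get \eqref{pilow}, condition on the time of the last sweep and compare the book after that time with a copy of $Y$ started from zero.
\end{proof}

We now switch on the interaction by setting
\begin{equation}\label{model}
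\la(q,\mu)=\la^0(q)+g(\bar\mu-\bar\pi),\qquad g(s)=\eta\tanh(\e s/\eta).
\end{equation}
This is a smooth model satisfying Assumption \ref{A} with $L_b=L_h=0$ and $L_q=\sup(\la^0)'$, and $\pi$ is stationary for it. Let $M_t(q)$ be the mean at time $t$ of the frozen book started from $q\in\R_+$. Write $\nabla f(q)=f(q+1)-f(q)$, and define the response kernel
\[
k(t)=\int\nabla M_t(q)\,\pi(dq)\ge0,\qquad \hat k(\rho)=\int_0^\infty e^{-\rho t}k(t)\,dt .
\]
Let $\pi_\delta$ be the translate of $\pi$ by $\delta>0$. Its distance to $\pi$ is $\delta$ in every Wasserstein metric.

We shall use the following elementary fact. If $u,a,j\ge0$ are measurable and $a$ is not a.e.\ zero, then
\begin{equation}\label{renewal}
u\ge a+j*u\quad\text{and}\quad\hat\jmath(\rho)\ge1\qquad\text{imply}\qquad\hat u(\rho)=\infty .
\end{equation}
Indeed, a finite $\hat u(\rho)$ would satisfy $\hat u(\rho)\ge\hat a(\rho)+\hat u(\rho)$.

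\begin{prop}\label{prop:crit}
If $\e\hat k(\rho)\ge1$, then in the model \eqref{model}, for every $x$ and $q$,
\begin{equation}\label{slope}
\lim_{\delta\downarrow0}\frac{v(x,q,\pi_\delta)-v(x,q,\pi)}{\delta}=\lim_{\delta\downarrow0}\frac{V(x,\pi_\delta)-V(x,\pi)}{\delta}=+\infty .
\end{equation}
\end{prop}

\begin{proof}
Let $Q^\delta$ be the mean-field book with initial law $\pi_\delta$, and put $u_\delta(t)=\E Q^\delta_t-\bar\pi$. At time $s$ the generator of $Q^\delta$ is that of the frozen book plus $g(u_\delta(s))\nabla$. Differentiating $s\mapsto\E M_{t-s}(Q^\delta_s)$ and using $\int M_t\,d\pi=\bar\pi$, we get
\begin{equation}\label{duhamel}
u_\delta(t)=\int\big[M_t(q+\delta)-M_t(q)\big]\pi(dq)+\int_0^tg(u_\delta(s))\,\E\big[\nabla M_{t-s}(Q^\delta_s)\big]\,ds .
\end{equation}
The gap between two ordered frozen books cannot decrease before the first buy order. The first term in \eqref{duhamel} is therefore at least $\delta e^{-(\kappa+r)t}$. Since $\nabla M\ge0$, the continuous function $u_\delta$ cannot have a first zero, so $u_\delta>0$.

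By Lemma \ref{lem:stab} with $\gamma$ large, $W_1(\Pp_{Q^\delta_s},\pi)\le C\delta e^{\gamma s}$. The same lemma, applied to the frozen book, shows that each $M_t$ is Lipschitz. Hence, as $\delta\to0$,
\[
\frac{g(u_\delta(s))}{u_\delta(s)}\to\e,\qquad \E\big[\nabla M_{t-s}(Q^\delta_s)\big]\to k(t-s).
\]
Take any sequence $\delta\downarrow0$ and let $u=\liminf u_\delta/\delta$ along it. Fatou's lemma in \eqref{duhamel} gives $u(t)\ge e^{-(\kappa+r)t}+\e(k*u)(t)$. By \eqref{renewal}, $\hat u(\rho)=\infty$.

Since $g(u_\delta)\ge0$, a book with intensity $\la^0(q)+g(u_\delta(t))$ stays above a frozen book that starts no higher. The profit rate equals the intensity, and $\la^0$ is nondecreasing. Both numerators in \eqref{slope} are thus at least $\int_0^\infty e^{-\rho t}g(u_\delta(t))\,dt$. Another application of Fatou's lemma bounds the lower limits of both quotients from below by $\e\hat u(\rho)=\infty$.
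\end{proof}

\section{The critical discount rate in the general case}

Put
\[
\rho_*=\frac{\e+\sqrt{\e^2+4\e\La}}2,\qquad \rho_c=\max\{L_b,\ \La L_h,\ \rho_*\}.
\]
For $\gamma>0$, the factor $\e(1/\gamma+\La/\gamma^2)$ in \eqref{stab} is less than one exactly when $\gamma>\rho_*$.

\begin{thm}\label{thm:exact}
{\rm(i)} Under Assumption \ref{A}, the functions $v$, $V$ and $U$ are Lipschitz if $\rho>\rho_c$.

{\rm(ii)} Suppose that $\la_0=0$ and $L_q\ge\La$. For each $\rho\in(0,\rho_c]$ there is a model without control, satisfying Assumption \ref{A}, in which $U$ is not Lipschitz. In particular, neither $v$ nor $V$ is Lipschitz in that model.

{\rm(iii)} Under the conditions of {\rm(ii)}, for each $\rho\in(0,\rho_c)$ there is a smooth model satisfying Assumption \ref{A} in which neither $v$ nor $V$ is Lipschitz.
\end{thm}

\begin{proof}
(i) Choose $\gamma\in(\rho_c,\rho)$. Run the mean-field book from $(x,\xi)$ and from $(x',\xi')$ with the same control, and let $\mu_\cdot,\mu'_\cdot$ be the two flows. With $\delta=|x-x'|+\E|\xi-\xi'|$ we have $W_1(\mu_t,\mu'_t)\le\delta+\La t$, so $D_\gamma(\mu,\mu')$ is finite. It can then be absorbed into the left side of \eqref{stab}, which gives $D_\gamma(\mu,\mu')\le C\delta$.

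Applying \eqref{stab} once more, to arbitrary starting points $\zeta$ and $\zeta'$, we obtain
\[
|J(x,\zeta;\xi,l)-J(x',\zeta';\xi',l)|\le C\big(\delta+\E|\zeta-\zeta'|\big)\int_0^\infty e^{(\gamma-\rho)t}dt .
\]
Taking suprema proves (i).

(ii) We treat the three terms of $\rho_c$ in turn. In all three examples $\sigma=0$ and there are no buy orders.

If $\rho\le L_b$, take $b(x)=\tanh(L_bx)$, $\la\equiv\La$, $h\equiv1$ and $c=1+\tanh x$. For $x>0$ we have $X_t>0$, and $X_t/x\to e^{L_bt}$ as $x\downarrow0$. By Fatou's lemma, $(U(x,q)-U(0,q))/x\to\infty$.

If $\rho\le\La L_h$, take $b=0$, $\la\equiv\La$, $c\equiv1$ and $h=\tanh(L_hq)$. Then $U(x,0)=0$. As $q\downarrow0$, the ratio $Q_t/q$ tends to $(1+L_h)^{n_t}$, where $n$ is a Poisson process of rate $\La$. This limit has mean $e^{\La L_ht}$, so Fatou's lemma gives $U(x,q)/q\to\infty$.

If $\rho\le\rho_*$, take $b=0$, $h\equiv c\equiv1$ and
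\[
\la(q,\mu)=\min\{\La,\ \La q+\e\bar\mu\}.
\]
The empty book stays empty, so $U(x,0)=0$. Now start from $q>0$, and let $e_q(t)=\E Q_t$. The first order arrives at rate $a(s)=\min\{\La,\La q+\e e_q(s)\}$, and all later ones at rate $\La$. Therefore
\[
e_q(t)=q+\int_0^t\big(1+\La(t-s)\big)\,a(s)\,e^{-\int_0^sa}\,ds .
\]
By Gronwall's inequality, $e_q$ and $a$ tend to zero locally uniformly as $q\downarrow0$. Along any sequence $q\downarrow0$, the function $u=\liminf e_q/q$ thus satisfies $u\ge1+j*u$ with $j(t)=\e(1+\La t)$. Since $\hat\jmath(\rho)\ge1$, \eqref{renewal} gives $\hat u(\rho)=\infty$. Finally,
\[
U(x,q)=\int_0^\infty e^{-\rho t}\,de_q(t)=\rho\,\hat e_q(\rho)-q,
\]
so $U(x,q)/q\to\infty$ by Fatou's lemma.

(iii) The first two examples above are smooth, so we may assume that $\rho<\rho_*$. Use the model \eqref{model} with $\kappa=0$ and $\eta=r^2$, where $r$ is small. Let $\la^0$ rise from $2\eta$ at $q=0$ to $\La-\eta$ at $q=1$, with slope at most $\La$.

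Stationarity at the state $0$ reads $2\eta\,\pi(0)=r\,\pi([1,n])$. Hence $\pi(0)\ge1-2r-\pi((n,\infty))$. Keeping only the event that up to time $t$ there is no sweep and no point with $y\le2\eta$, we find
\[
\nabla M_t(0)\ge e^{-(r+2\eta)t}\big(1+(\La-3\eta)t\big).
\]
By taking $r$ small and then $n$ large, we can therefore make $\hat k(\rho)$ exceed any number below $1/\rho+\La/\rho^2$. As $\rho<\rho_*$, we can arrange $\e\hat k(\rho)\ge1$, and Proposition \ref{prop:crit} applies.
\end{proof}

\section{Intensities bounded away from zero}

We now suppose that $\la_0>0$, and we write
\[
\rho_1=(\e\La)^{2/3}\la_0^{-1/3}.
\]

\subsection{A sufficient condition}

In Lemma \ref{lem:stab} every disagreement between two books is charged its largest possible effect. When $\la_0>0$ we can avoid the disagreements caused by the law altogether, by changing the probability measure instead of the path.

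We need two standard facts. The first is Girsanov's theorem for marked point processes \cite[Chapter VIII]{Br}. Let $\psi_t(y)$ be predictable, bounded, bounded away from zero, and equal to one for $y>2\La$. Then
\[
Z_t=\exp\Big(\int_0^t\!\int\log\psi_s(y)\,\cN(ds\,dz\,dy)-\int_0^t\!\int(\psi_s(y)-1)\,dy\,ds\Big)
\]
is a martingale, and under the measure with density $Z$ the compensator of $\cN$ is $\psi_t(y)\,dt\,\nu(dz)\,dy$. The second is Watanabe's theorem \cite[Theorem II.4.8]{JS}: an integer-valued random measure with compensator $dt\,\nu(dz)\,dy$ is a Poisson measure, independent of the initial $\sigma$-field.

\begin{thm}\label{thm:upper}
Let Assumption \ref{A} hold with $\la_0>0$ and $\e\le\La$, and let
\[
\rho>\max\{L_b,\ \La L_h,\ 3\rho_1\}.
\]
Then $V$ and $U$ are Lipschitz. If $h$ does not depend on the control, then $v$ is Lipschitz as well.
\end{thm}

\begin{proof}
Note that $\rho_1\ge\e$. If $\rho>\La$, then $\e(1/\rho+\La/\rho^2)\le2/3$, and Theorem \ref{thm:exact} applies. So assume that $\rho\le\La$, and choose $\gamma$ with $\max\{L_b,\La L_h,3\rho_1\}<\gamma<\rho$.

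Fix $(x,\xi)$, $(x',\xi')$ and a control $l$. Put $\delta=|x-x'|+\E|\xi-\xi'|$ and
\[
\mu=\mu^{x,\xi,l},\qquad Q=Q[x,\xi,l,\mu],\qquad \tilde Q=Q[x',\xi',l,\mu].
\]
Both books use the same flow, so Lemma \ref{lem:stab} gives
\begin{equation}\label{frozen}
\big\|\E|Q-\tilde Q|\big\|_\gamma\le C\delta .
\end{equation}
We regard $l$ and $\tilde Q$ as fixed nonanticipating functionals of $(\omega^0,\cN)$. We work in the filtration $\cH_t=\mathcal F_t\vee\sigma(\omega^0)$, in which all buy orders are known at time zero and $\cN$ is still a Poisson measure.

\smallskip
\emph{Step 1: changing the intensity.} For a flow $m$, let $a^m_t=\la(\tilde Q_{t-},m_t)$, and write $a_t=a^\mu_t$. Define
\[
\psi^m_t(y)=\frac{a^m_t}{a_t}\1_{[0,a_t]}(y)+\frac{2\La-a^m_t}{2\La-a_t}\1_{(a_t,2\La]}(y)+\1_{(2\La,\infty)}(y).
\]
Let $\Pp^m$ be the measure on each $\cH_t$ given by Girsanov's theorem with $\psi=\psi^m$. It leaves the law of $\omega^0$ unchanged, and $\Pp^\mu=\Pp$.

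The map $\Theta_t(y)=\int_0^y\psi^m_t$ is an $\mathbb F$-predictable increasing bijection of $\R_+$. It sends $[0,a_t]$ onto $[0,a^m_t]$ and is the identity on $[2\La,\infty)$. Let $\cN^m$ be the image of $\cN$ under $(t,z,y)\mapsto(t,z,\Theta_t(y))$. Under $\Pp^m$ its compensator is $dt\,\nu(dz)\,dy$, so $(\omega^0,\cN^m)$ has law $\Pp$ on every finite horizon. Moreover, $\tilde Q$ solves \eqref{Q} with flow $m$ and noise $\cN^m$.

Only finitely many points are moved in any bounded time interval, and $\Theta$ is predictable. These points can therefore be recovered from $(\omega^0,\cN^m)$ one after another, without anticipation. It follows that $l=l^m(\omega^0,\cN^m)$ for some control $l^m$. Consequently, the law of $(X',\tilde Q,l)$ under $\Pp^m$ is the law of $(X',Q[x',\xi',l^m,m],l^m)$ under $\Pp$.

\smallskip
\emph{Step 2: a likelihood ratio formula.} Take two flows $m,m'$. For $\theta\in[0,1]$, let $\Pp_\theta$ be the measure associated with $\psi^\theta=(1-\theta)\psi^m+\theta\psi^{m'}$. The derivative in $\theta$ of the logarithm of its density is
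\[
S^\theta_t=\int_0^t\!\int\frac{\psi^{m'}_s(y)-\psi^m_s(y)}{\psi^\theta_s(y)}\Big[\cN(ds\,dz\,dy)-\psi^\theta_s(y)\,ds\,\nu(dz)\,dy\Big].
\]
This is a martingale under $\Pp_\theta$. With $a^\theta=(1-\theta)a^m+\theta a^{m'}\in[\la_0,\La]$, its bracket satisfies
\begin{equation}\label{bracket}
\frac{d\langle S^\theta\rangle_s}{ds}=(a^{m'}_s-a^m_s)^2\Big(\frac1{a^\theta_s}+\frac1{2\La-a^\theta_s}\Big)\le\frac{2\e^2}{\la_0}\,W_1(m_s,m'_s)^2 .
\end{equation}

Let $n_t$ now count the points with $y\le2\La$. Under $\Pp$ it is independent of $\xi'$ and has all exponential moments. For fixed $t$, the density and its derivative in $\theta$ are bounded by $C^{1+n_t}$, with $C$ depending on $t$. We may thus differentiate under the expectation: if $F$ is $\cH_t$-measurable and $|F|\le C(1+\xi'+n_t)$, then
\begin{equation}\label{score}
\E^{m'}F-\E^mF=\int_0^1\E_\theta\big[F\,S^\theta_t\big]\,d\theta .
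\end{equation}

\smallskip
\emph{Step 3: splitting by age.} Let $\Phi(m)_t$ be the law of $\tilde Q_t$ under $\Pp^m$. We claim that
\begin{equation}\label{contraction}
D_\gamma(\Phi(m),\Phi(m'))\le0.97\,D_\gamma(m,m').
\end{equation}
Take $F=\varphi(\tilde Q_t)$, where $\varphi$ is $1$-Lipschitz, and let $t_j=(t-j/\gamma)^+$. Let $F_j$ be the value of $\varphi$ at time $t$ for a book that starts from $\tilde Q_{t_{j+1}}$ at time $t_{j+1}$ and receives only the buy orders. Then $F_j$ is $\cH_{t_{j+1}}$-measurable, and so
\[
\E_\theta[F S^\theta_t]=\sum_{j\ge0}\E_\theta\big[(F-F_j)(S^\theta_{t_j}-S^\theta_{t_{j+1}})\big].
\]

The difference $|F-F_j|$ is at most the number of points accepted by $\tilde Q$ in $(t_{j+1},t]$. Under $\Pp_\theta$ these arrive with intensity $a^\theta\le\La$. Their number is dominated by a Poisson variable with mean $\La(j+1)/\gamma$, and this mean is at least one because $\gamma\le\La$. Together with \eqref{bracket}, this gives the following bounds in $L^2(\Pp_\theta)$:
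\[
\|F-F_j\|_2\le\frac{\sqrt2\,\La(j+1)}\gamma,\qquad
\|S^\theta_{t_j}-S^\theta_{t_{j+1}}\|_2\le\e\sqrt{\frac2{\la_0\gamma}}\;e^{\gamma t-j}D_\gamma(m,m').
\]
We apply the Cauchy--Schwarz inequality, sum over $j$, and take the supremum over $\varphi$ in \eqref{score}. The result is
\[
D_\gamma(\Phi(m),\Phi(m'))\le\frac{2}{(1-e^{-1})^2}\Big(\frac{\rho_1}\gamma\Big)^{3/2}D_\gamma(m,m').
\]
Since $2(1-e^{-1})^{-2}\,3^{-3/2}<0.97$, the claim follows.

\smallskip
\emph{Step 4: conclusion.} By \eqref{frozen}, $D_\gamma(\Phi(\mu),\mu)\le C\delta$. By \eqref{contraction}, $\Phi$ has a fixed point $\mu'$, and $D_\gamma(\mu',\mu)\le C\delta$. Put $l'=l^{\mu'}$. Step 1 shows that $\mu'=\mu^{x',\xi',l'}$ and that
\[
J(x',\xi';\xi',l')=\int_0^\infty e^{-\rho t}\,\E^{\mu'}\big[R(X'_t,\tilde Q_t,\mu'_t,l_t)\big]\,dt .
\]
As $R$ is bounded, \eqref{score} and \eqref{bracket} show that replacing $\E^{\mu'}$ by $\E$ changes the expectation by at most $C\delta e^{\gamma t}$. Replacing $(X',\tilde Q,\mu')$ by $(X,Q,\mu)$ then costs at most another $C\delta e^{\gamma t}$. Since $\gamma<\rho$,
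\[
|J(x',\xi';\xi',l')-J(x,\xi;\xi,l)|\le C\delta .
\]
Taking the supremum over $(\xi,l)$ and exchanging the roles of the two initial conditions, we see that $V$ is Lipschitz. Hence so is $U$.

If $h$ does not depend on the control, neither do the flows $\mu$ and $\mu'$. We insert $D_\gamma(\mu,\mu')\le C\delta$ into \eqref{stab} and conclude for $v$ as in Theorem \ref{thm:exact}(i).
\end{proof}

\subsection{A matching example}

The next theorem shows that the estimate just proved is optimal up to a universal factor. Its example varies slowly in the depth: the constant $L_q$ is of order $\e^{1/3}$.

\begin{thm}\label{thm:lower}
Let $0<\la_0\le\La/5$ and $0<\e\le\la_0^2/\La$. There is a smooth model with unit sell orders that satisfies Assumption \ref{A} with
\[
L_b=L_h=0,\qquad L_q=\frac{\La}{10}\Big(\frac{\e\La}{\la_0^2}\Big)^{1/3},
\]
and has a stationary law $\pi$ at which \eqref{slope} holds for every $\rho\in(0,\rho_1/500]$.
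\end{thm}

\begin{proof}
We use the model \eqref{model} with $\eta=\la_0$ and $\kappa=2\la_0$. Let $w$ be the least positive integer for which
\[
r:=\frac{\kappa}{4w(w+1)}\le\frac{\rho_1}{400}.
\]
The condition on $\e$ says that $\rho_1\le\la_0$. Thus $w(w+1)\ge200\la_0/\rho_1\ge200$, which gives $w\ge14$ and $w\ge10\sqrt{\la_0/\rho_1}$. By the minimality of $w$,
\[
r\ge\frac{w-1}{w+1}\cdot\frac{\rho_1}{400}\ge\frac{\rho_1}{500}.
\]
Choose $\la^0$ smooth and nondecreasing, with slope at most $\La/w$, such that
\[
\la^0=\kappa\ \text{ on }(-\infty,w],\qquad \la^0=4\La/5\ \text{ on }[2w,\infty).
\]
Its values lie in $[\la_0+\eta,\La-\eta]$, and its slope is at most $\frac{\La}{10}\sqrt{\rho_1/\la_0}=L_q$. Since $\hat k$ is nonincreasing, Proposition \ref{prop:crit} reduces the theorem to the inequality $\e\hat k(r)\ge1$ for large $n$.

\smallskip
\emph{Step 1: leaving the balanced region.} On the integers, $Y$ is a birth and death chain with birth rates $\la^0(q)\ge\kappa$ and death rate $\kappa$ at $q\ge1$. Its mean passage time from $q$ to $q+1$ is at most $(q+1)/\kappa$. The time $T$ that it takes from $0$ to $2w$ therefore satisfies
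\[
\E T\le\frac{w(2w+1)}\kappa\le\frac1{2r}.
\]
On $[2w,\infty)$ the birth rate is at least $2\kappa$. Starting from $2w$, the chain thus never goes below $2w$ with probability at least $1/2$. By monotonicity and Jensen's inequality, for every integer $q\ge0$ and every $s>0$,
\begin{equation}\label{escape}
\int_0^\infty se^{-st}\,\Pp(Y_t\ge2w\mid Y_0=q)\,dt\ge\tfrac12\E e^{-sT}\ge\tfrac12e^{-s/(2r)} .
\end{equation}

\smallskip
\emph{Step 2: the stationary mass of the balanced region.} We have $\frac12e^{-1/2}>0.3$. By Lemma \ref{lem:pi} and \eqref{escape} with $s=r$, we can fix $n$ so large that $\pi([2w,n])\ge0.3$. For $0\le q<w$, the stationary flux from $\{0,\dots,q\}$ to its complement equals the flux back, so
\[
\kappa\pi(q)=\kappa\pi(q+1)+r\,\pi((q,q+n])\ge\kappa\pi(q+1)+0.3\,r .
\]
Summing these inequalities gives
\begin{equation}\label{mass}
\pi(q)\ge0.3\,\frac r\kappa\,(w-q),\qquad 0\le q<w .
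\end{equation}

\smallskip
\emph{Step 3: the effect of one more order.} Let $f(q)=\int_0^\infty e^{-2rt}\,\E[Y_t\mid Y_0=q]\,dt$, and let $\mathcal A$ be the generator of $Y$. Keeping only the event that no sweep occurs before time $t$, we obtain
\begin{equation}\label{kf}
\hat k(r)\ge\sum_{q=0}^{w-1}\pi(q)\,\nabla f(q).
\end{equation}
The drift $B(q)=\la^0(q)-\kappa\1_{\{q\ge1\}}$ of $Y$ is nonnegative, and it is at least $2\La/5$ on $[2w,\infty)$. By the resolvent equation, Dynkin's formula and \eqref{escape} with $s=2r$,
\[
\mathcal Af(q)=2rf(q)-q=\int_0^\infty e^{-2rt}\,\E[B(Y_t)\mid Y_0=q]\,dt\ge\frac{2\La}5\cdot\frac1{2r}\cdot\frac1{2e}=\frac{\La}{10er}.
\]
For $0\le q<w$ we have $\mathcal Af(q)=\kappa(\nabla f(q)-\nabla f(q-1))$, with the convention $\nabla f(-1)=0$. Therefore
\begin{equation}\label{grad}
\nabla f(q)\ge\frac{\La\,(q+1)}{10e\,r\kappa},\qquad 0\le q<w .
\end{equation}

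\smallskip
\emph{Step 4: the gain of the loop.} We insert \eqref{mass} and \eqref{grad} into \eqref{kf}, and use
\[
\sum_{q=0}^{w-1}(w-q)(q+1)=\frac{w(w+1)(w+2)}6,\qquad w(w+1)=\frac\kappa{4r},\qquad w+2\ge\frac12\sqrt{\frac\kappa r}.
\]
This yields
\[
\hat k(r)\ge\frac{\La\,(w+2)}{800e\,r\kappa}\ge\frac{\La}{1600e\sqrt2\;r^{3/2}\la_0^{1/2}} .
\]
Now $\e\La\la_0^{-1/2}=\rho_1^{3/2}$, $(\rho_1/r)^{3/2}\ge8000$ and $1600e\sqrt2<6200$. Hence $\e\hat k(r)>1$, as required.
\end{proof}

\section{A Final Remark}

To isolate the interaction, let $L_b=L_h=0$. Denote by $\rho_V$ the least $\bar\rho\ge0$ such that $V$ is Lipschitz for every $\rho>\bar\rho$ and every model satisfying Assumption \ref{A} with the given constants.

\begin{cor}
Let $0\le\la_0\le\La/5$.

{\rm(i)} If $L_q\ge\La/10$ and $0<\e\le\La/25$, then, with $\rho_1=\infty$ when $\la_0=0$,
\[
\frac1{500}\min\big\{\sqrt{\e\La},\ \rho_1\big\}\le\rho_V\le3\min\big\{\sqrt{\e\La},\ \rho_1\big\}.
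\]

{\rm(ii)} As $\e\downarrow0$ with the other constants fixed,
\[
\rho_V\asymp\begin{cases}\e&\text{if }L_q=0,\\ \e^{2/3}&\text{if }L_q>0\text{ and }\la_0>0,\\ \e^{1/2}&\text{if }L_q>0\text{ and }\la_0=0.\end{cases}
\]
\end{cor}

\begin{proof}
The upper bound in (i) follows from Theorems \ref{thm:exact} and \ref{thm:upper}, since $\rho_*\le\e+\sqrt{\e\La}$. For the lower bound, apply Theorem \ref{thm:lower} with $\la_0$ replaced by $\max\{\la_0,\sqrt{\e\La}\}$.

In (ii), the second case follows from Theorems \ref{thm:upper} and \ref{thm:lower}. The third follows from Theorem \ref{thm:exact}, where for the lower bound we replace $\La$ by $\min\{\La,L_q\}$. If $L_q=0$, Remark \ref{rem:gronwall} gives $\rho_V\le\e$. Conversely, take $\la^0$ constant and $\kappa=0$ in \eqref{model}. Then $k(t)\ge e^{-rt}$, so \eqref{slope} holds for $\rho\le\e-r$. As $r>0$ is arbitrary, $\rho_V=\e$.
\end{proof}

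We can now assess the condition $\rho>L+L^2/2$ of \cite{MN}. By Theorem \ref{thm:exact}, it is far from necessary when the interaction is weak: the Lipschitz constants of the volatility and of the intensity in the depth need not appear at all. Nor is it sufficient, because it ignores the factor $MH$ of Remark \ref{rem:units}. To see this, take the last example in the proof above, give $\nu$ total mass $M$, and divide $\la$ by $M$. The dynamics and the value function are unchanged, while $L=\e/M$ is as small as we please. The payoff in this example does not depend on $q$, so it also meets the convexity hypothesis of \cite[Assumption 4.2]{MN}. That hypothesis plays no part in their Lipschitz estimate, and we have not imposed it on our other examples.

Two questions remain open. We have not found the best constant in front of $\rho_1$. Also, when order sizes are controlled and $\la_0,L_q>0$, we know only that the threshold for the decoupled function $v$ lies between constant multiples of $\e^{2/3}$ and $\e^{1/2}$. In that case one control and one Poisson measure drive two books, and the change of measure in Theorem \ref{thm:upper} corrects the intensity of only one of them.

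\end{document}
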